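# On the gain from strict monotonicity in estimating the variance as a function of the mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonparametric regression model with equidistant design is considered, in which the conditional variance is an unknown increasing function $V$ of the conditional mean. The mean is Hölder continuous of order $\alpha\le 1$, and its values have a density bounded from above and below. The function $V$ has smoothness $\beta\ge1$, and the errors are i.i.d. with an unknown distribution having an exponential moment. If the slope of $V$ is bounded away from zero and the errors are symmetric, the minimax $L^1$ risk for $V$ is shown to have the exact order

$$n^{-\beta/(2\beta+1)}+\Big\{\frac{1}{\log n}\Big(\frac{\log n}{n}\Big)^{\alpha/(2\alpha+1)}\Big\}^{\beta}.$$

If either of these two assumptions is dropped, the bias $n^{-2\alpha}$ of difference based methods has to be added. Thus, for symmetric and in particular for normal errors, a slope bounded away from zero improves the minimax rate by a power of $n$ whenever $\beta>4\alpha+2$ and $\alpha<\beta/(4\beta+2)$. The optimal estimate is the monotone rearrangement of a local instrumental variable regression of squared deviations on odd powers. The exact rate is also found for a bounded increasing $V$ without any smoothness.

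AMS Subject Classification: 62G05, 62G08, 62C20

Keywords and phrases: nonparametric regression, variance function, mean-variance relation, monotonicity, minimax rate, order restricted inference

## 1 Introduction

Weighted least squares, variance stabilization and the construction of prediction intervals all require an estimate of the conditional variance. In nonparametric regression the main obstacle is the unknown mean, because its rapid oscillations can be mistaken for noise. The size of this effect was studied by Hall and Carroll (1989) and determined by Wang, Brown, Cai and Levine (2008). For an equidistant design, a mean of smoothness $\alpha$ and a variance of smoothness $\beta$ in the explanatory variable, the best possible error is of order $n^{-\beta/(2\beta+1)}+n^{-2\alpha}$. The second term is the bias of the squared pseudo residuals of Rice (1984), and it cannot be avoided even if the errors are known to be normal. Random designs lead to different rates [see Shen, Gao, Witten and Han (2020), Aronow and Lopatto (2026)].

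Dette and Pilz (2004) introduced an order restriction into this problem. They monotonized a kernel estimate of the variance and proved that, at points of positive slope, the result is first order equivalent to the unconstrained estimate. As a typical source of monotonicity they named models in which the variance is a function $V$ of the mean. This function is the central object of quasi-likelihood [see Wedderburn (1974)]. It has been estimated nonparametrically for a parametric mean [see Carroll (1982), Chiou and Müller (1999)] and in models with replicates or measurement errors [see Carroll and Wang (2008), Fan, Feng and Niu (2010), Delaigle and Hall (2011)]. The closest work is that of Fryzlewicz (2008), who proved an exponential inequality for a kernel estimate of an increasing $V$ in nonparametric regression. We know of no published minimax rate for that model. In particular it has not been known whether monotonicity can do anything against the effect of the mean.

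In the present paper we show that it can. We consider an equidistant design, a Hölder continuous mean whose values are spread over an interval, and i.i.d. errors with an exponential moment. If $V$ has positive slope, hidden oscillations of the mean not only inflate the variance of the data but also make them skew. For symmetric errors this skewness identifies the inflation, without any further knowledge of the error distribution, and the term $n^{-2\alpha}$ disappears from the minimax rate. The term remains if $V$ may be flat, even for normal errors, and it remains if the errors may be asymmetric. In all cases there is a second effect of the mean, caused by the fact that the argument of $V$ is not observed. We determine its exact order, including the logarithmic factor.

Several of our tools have predecessors. The final rearrangement is that of Dette, Neumeyer and Pilz (2006). Instruments and higher moments are classical remedies for errors in variables [see Hausman, Newey, Ichimura and Powell (1991), Lewbel (1997)]. Estimating equations that are insensitive to a nuisance parameter to high order were constructed by Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025), who need non-normal noise, and by Bonhomme, Jochmans and Weidner (2024), who need a parametric likelihood. Logarithmic gains from unbiased estimation of approximating functions, and lower bounds from matching moments, go back to Lepski, Nemirovski and Spokoiny (1999) [see also Cai and Low (2011), Han, Jiao and Mukherjee (2020)]. To obtain the exact logarithm we apply such a correction on many scales at once.

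Section 2 describes the model and a general monotone estimate. Section 3 contains the minimax results for two versions of this estimate and compares them. All proofs are given in Section 4.

## 2 Preliminaries: a monotone instrumental variable estimate

Consider the model

$$Y_i=m(x_i)+\sqrt{V(m(x_i))}\,\varepsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n, \tag{2.1}$$

where the errors are i.i.d. with distribution $F$. Fix $0<\alpha\le1$, $\beta\ge1$ and $B\ge10$, and let $p$ be the largest integer strictly less than $\beta$. The class $\mathcal M$ consists of all $m:[0,1]\to[0,1]$ such that

$$|m(x)-m(y)|\le B|x-y|^\alpha,\qquad B^{-1}|I|\le|\{x: m(x)\in I\}|\le B|I| \tag{2.2}$$

for all $x,y$ and all intervals $I\subset[0,1]$. Here $|\cdot|$ applied to a set is Lebesgue measure. The second condition replaces the usual assumption on a design density, since the values of $m$ form the design for $V$.

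We use three classes of variance functions.

- $\mathcal V$ contains all nondecreasing $V:[0,1]\to[1/B,B]$.
- $\mathcal V_\beta$ contains those $V\in\mathcal V$ whose first $p$ derivatives are bounded by $B$ and which satisfy $|V^{(p)}(\mu)-V^{(p)}(\mu')|\le B|\mu-\mu'|^{\beta-p}$.
- $\mathcal V_\beta^+$ contains those $V\in\mathcal V_\beta$ with $V(\mu')-V(\mu)\ge(\mu'-\mu)/B$ for $\mu<\mu'$. Strict monotonicity will always be meant in this uniform sense.

Let $\mathcal F$ be the class of error distributions with mean 0, variance 1 and $E\exp(|\varepsilon|/B)\le2$. Let $\mathcal F_s$ be the subclass of symmetric distributions, and let $\mathcal F_0$ consist of the standard normal distribution alone. For classes $\mathcal W$ and $\mathcal G$ the minimax risk is

$$R_n(\mathcal W,\mathcal G)=\inf_{\hat V}\ \sup_{m\in\mathcal M,\,V\in\mathcal W,\,F\in\mathcal G}E\int_0^1|\hat V(\mu)-V(\mu)|\,d\mu .$$

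We write

$$\tau_n=n^{-\frac{\alpha}{2\alpha+1}},\qquad A_n=\Big(\frac{\log n}{n}\Big)^{\frac{\alpha}{2\alpha+1}},\qquad \delta_n=\frac{A_n}{\log n},\qquad r_n=n^{-\frac{\beta}{2\beta+1}}+\delta_n^\beta. \tag{2.3}$$

**The estimate.** Fix an integer $q$ and put $t_g=2qg/n$. For $g=1,\dots,\lfloor n/(2q)\rfloor$, group $g$ consists of the $q$ observations with odd index and design point in $(t_{g-1},t_g]$. Let $m_g$ be the average of their means. For a level $\mu\in[0,1]$ each group supplies a response $S_g$ and regressors $Z_{g1},\dots,Z_{gp}$, which are specified in Section 3. The observations with even index supply weights $W_g\in\mathbb R^{p+1}$. We solve the linear system

$$\sum_g W_g\Big\{S_g-\theta_0-\sum_{l=1}^p\theta_lZ_{gl}\Big\}=0 \tag{2.4}$$

and let $\tilde V(\mu)$ be the solution $\theta_0$ truncated to $[0,B]$. If the system is singular we put $\tilde V(\mu)=0$. The monotone estimate $\hat V_I$ is the generalized inverse of

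$$\hat V_I^{-1}(t)=\int_0^1 I\{\tilde V(\mu)\le t\}\,d\mu. \tag{2.5}$$

For nondecreasing $V$ we have $\int|\hat V_I-V|\le\int|\tilde V-V|$ [see Chernozhukov, Fernández-Val and Galichon (2009), Proposition 1].

**The weights.** Let $K\ge0$ be a nonzero function whose Fourier transform is infinitely differentiable with compact support in $(-1,1)$. Put $\mathbf K(u)=K(u)(1,u,\dots,u^p)^T$. The weights imitate the unobservable vectors $\mathbf K((m_g-\mu)/h)$. They depend on a large constant $H$ and on the target rate $\rho_n$, which is either $r_n$ or $r_n+n^{-2\alpha}$.

*Case I: $\rho_n\ge\tau_n^\beta$ for large $n$.* This occurs if $\alpha\ge1/(2\beta-1)$, or if $\rho_n$ contains the term $n^{-2\alpha}$ and $\beta\ge4\alpha+2$. Let $\hat m_g$ be the average of the $\lceil\tau_n^{-2}\rceil$ observations with even index nearest to $t_g$, and put

$$h=H\rho_n^{1/\beta},\qquad W_g=\mathbf K\Big(\frac{\hat m_g-\mu}{h}\Big). \tag{2.6}$$

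In the single case $\alpha=\beta=1$ we use the kernel $K(u)=(1+|u|)^{-4}$ instead.

*Case II: all remaining cases.* Here $\alpha<1/(2\beta-1)$ and $\rho_n\asymp\delta_n^\beta$. The bandwidth must now be smaller than the error $\tau_n$ with which $m$ can be estimated, and the weights need a correction. Let $c\in(0,1)$ be small, let $J$ be the largest integer with $2^J\le c\log n$, and put

$$h=H2^{-J}A_n,\qquad D_j=2^{J-j}\quad(0\le j\le J),\qquad T=\sum_{j=0}^JD_j .$$

The observations with index divisible by 4 form the pilot sample, and $\hat m_g$ is the average of its $\lceil nA_n^{1/\alpha}\rceil$ members nearest to $t_g$. The other observations with even index are dealt cyclically into $T$ subsamples, labelled $(j,l)$ with $0\le j\le J$ and $1\le l\le D_j$. For $0\le i\le J$ let $\bar Y_i^{(j,l)}$ be the average of the

$$n_i=\lceil n(2^{-i}A_n)^{1/\alpha}/T\rceil$$

members of subsample $(j,l)$ nearest to $t_g$, and put $\bar Y_{-1}^{(j,l)}=\hat m_g$. With $U_{jl}=(\bar Y_j^{(j,l)}-\bar Y_{j-1}^{(j,l)})/h$ we define

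$$P_g(z)=\prod_{j=0}^J\ \sum_{l=0}^{D_j}\frac{z^l}{l!}\,U_{j1}\cdots U_{jl},\qquad W_g=\Big(P_g\Big(\frac{d}{du}\Big)\mathbf K\Big)\Big(\frac{\hat m_g-\mu}{h}\Big). \tag{2.7}$$

The $j$th factor is an estimated Taylor expansion, which moves the argument of $\mathbf K$ from one local average of $m$ to the next finer one. Finer averages are noisier, but they require shorter moves and hence lower degrees.

## 3 Minimax rates with and without strict monotonicity

### 3.1 Monotone estimation with odd powers

Consider one observation $Y$ with mean $\mu+d$ and a symmetric error. Then

$$E(Y-\mu)=d,\qquad E(Y-\mu)^2=V(\mu+d)+d^2,\qquad E(Y-\mu)^3=3V(\mu)d+3V'(\mu)d^2+\cdots .$$

The term $d^2$ in the second moment is the source of the difficulty. Pseudo residuals remove it by means of a neighbouring observation, and this leaves an error of order $n^{-2\alpha}$. If $V'(\mu)>0$, it can instead be removed by means of the first and third powers of the same observation. These powers have expectation zero at $d=0$, so they do not disturb the intercept $V(\mu)$. The proof shows that suitable odd powers remove all of $d,\dots,d^p$, uniformly over $\mathcal F_s$.

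We therefore take $q=1$. If $Y$ is the observation in group $g$, we put

$$S_g=(Y-\mu)^2,\qquad Z_{gl}=(Y-\mu)^{\nu^l}\quad(l=1,\dots,p), \tag{3.1}$$

where $\nu$ is an odd integer.

**Theorem 3.1.** *In model (2.1), with $0<\alpha\le1$, $\beta\ge1$ and the classes of Section 2,*

$$R_n(\mathcal V_\beta^+,\mathcal F_s)\asymp R_n(\mathcal V_\beta^+,\mathcal F_0)\asymp n^{-\beta/(2\beta+1)}+\delta_n^\beta. \tag{3.2}$$

*The rate is attained by the estimate $\hat V_I$ based on (3.1) and $\rho_n=r_n$, if $\nu$ and $H$ are sufficiently large and $c$ is sufficiently small. These constants depend only on $\alpha,\beta,B$ and $K$.*

**Remark 3.2.** The upper bound is local. Its proof gives $E|\tilde V(\mu)-V(\mu)|=O(r_n)$ for $F\in\mathcal F_s$ and every $V\in\mathcal V_\beta$, at every level with $V'(\mu)\ge1/B$. The gain therefore comes from the use of the positive slope in (2.4), and the rearrangement (2.5) only preserves it. A decreasing variance function is treated by passing to the observations $1-Y_i$.

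### 3.2 Monotone estimation with pseudo residuals

Now let $q=\max(2,p)$. Let $S_g$ be the average of the squared pseudo residuals $(Y_i-Y_{i'})^2/2$ over all pairs in group $g$. Let $Z_{gl}$ be the average of the products $(Y_{i_1}-\mu)\cdots(Y_{i_l}-\mu)$ over all subsets of size $l$ of the group. The next result shows that this version is optimal as soon as one of the two assumptions of Theorem 3.1 is dropped.

**Theorem 3.3.** *Consider model (2.1) with $0<\alpha\le1$, $\beta\ge1$ and the classes of Section 2. Let $\mathcal G$ be any of $\mathcal F_0,\mathcal F_s,\mathcal F$. Then*

$$R_n(\mathcal V_\beta,\mathcal G)\asymp R_n(\mathcal V_\beta^+,\mathcal F)\asymp n^{-\beta/(2\beta+1)}+\delta_n^\beta+n^{-2\alpha}, \tag{3.3}$$

$$R_n(\mathcal V,\mathcal G)\asymp n^{-1/3}+\delta_n. \tag{3.4}$$

*For large $H$ and small $c$ these rates are attained by the estimate $\hat V_I$ based on pseudo residuals and $\rho_n=r_n+n^{-2\alpha}$, where $\beta=1$ is used for (3.4).*

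### 3.3 Comparison of the rates

The rate (3.2) is faster than (3.3) by a power of $n$ exactly when $\beta>4\alpha+2$ and $\alpha<\beta/(4\beta+2)$. The following table gives some minimax rates for symmetric or normal errors.

| $\alpha$ | $\beta$ | $V$ nondecreasing | $V$ strictly increasing |
|---|---|---|---|
| $1/2$ | $1$ | $n^{-1/4}(\log n)^{-3/4}$ | $n^{-1/4}(\log n)^{-3/4}$ |
| $1/4$ | $2$ | $n^{-1/3}(\log n)^{-5/3}$ | $n^{-1/3}(\log n)^{-5/3}$ |
| $1/10$ | $4$ | $n^{-1/5}$ | $n^{-1/3}(\log n)^{-11/3}$ |
| $1/10$ | $6$ | $n^{-1/5}$ | $n^{-6/13}$ |

**Remark 3.4.** In (3.3) the classical rate $n^{-\beta/(2\beta+1)}$ is obtained if and only if

$$\alpha\ge\max\Big\{\frac1{2\beta-1},\ \frac{\beta}{4\beta+2}\Big\}.$$

As $\beta\to\infty$ this bound tends to $1/4$, the smoothness threshold which Dette and Pilz (2004) assume for pseudo residuals. In (3.2) the condition is only $\alpha\ge1/(2\beta-1)$, and this bound tends to 0. Under the assumptions of Theorem 3.1 the classical rate is therefore attainable for every $\alpha>0$, provided $V$ is smooth enough. For a merely monotone $V$, the rate $n^{-1/3}$ requires a Lipschitz continuous mean.

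**Remark 3.5.** The estimates are designed to establish rates. They use $\alpha$, $\beta$ and $B$, and the exponents in (3.1) are far larger than one would use in practice. We make no claim about adaptation or finite sample performance.

## 4 Proofs

All bounds hold for large $n$, uniformly in $\mu$, $g$, $m$, $V$ and $F$. The letter $C$ denotes constants, and $\|\cdot\|_r$ is the $L^r$ norm of a random variable. We use the Marcinkiewicz–Zygmund inequality in the form

$$\Big\|\sum_iX_i\Big\|_r\le C_r\Big(\sum_i\|X_i\|_r^2\Big)^{1/2}\qquad(r\ge2) \tag{4.1}$$

for independent centred random variables. We put

$$N=p+4,\qquad u_g=\frac{m_g-\mu}{h},\qquad e_g=\frac{\hat m_g-m_g}{h},\qquad w_g=(1+|u_g|)^{-N}.$$

In both cases $h^\beta\asymp\rho_n$ and $n^{-\alpha}=o(h)$.

In Case II we have $nA_n^{1/\alpha}=A_n^{-2}\log n$. By Bernstein's inequality and (2.2), the event $\max_g|\hat m_g-m_g|\le CA_n$ has probability $1-O(1/n)$ for a suitable $C$. Since the loss is bounded, we condition in Case II on a pilot sample in this event.

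### 4.1 Two auxiliary results

**Lemma 4.1.** *Let $(\alpha,\beta)\ne(1,1)$, $\eta,\gamma>0$ and $r\ge2$. If $H$ is sufficiently large and $c$ is sufficiently small, then*

$$|EW_g-\mathbf K(u_g)|\le\eta w_g,\qquad\|W_g\|_r\le\Lambda w_g, \tag{4.2}$$

*where $\Lambda$ is a constant in Case I and $\Lambda=n^\gamma$ in Case II.*

**Proof.** In this proof the constants $C$ do not depend on $H$ or $c$.

In Case I, (2.2) and (4.1) give $\|e_g\|_s\le C_s\tau_n/h\le C_s/H$ for every $s\ge2$. Since $\mathbf K$ is a Schwartz function,

$$|\mathbf K(u_g+e_g)-\mathbf K(u_g)|\le C|e_g|(1+|e_g|)^Nw_g,$$

and (4.2) follows.

In Case II put $m^{(i)}=E\bar Y_i^{(0,1)}$ for $-1\le i\le J$, and $a_j=(m^{(j)}-m^{(j-1)})/h$. For $i\ge0$ the design points in $\bar Y_i^{(j,l)}$ lie within distance $C(2^{-i}A_n)^{1/\alpha}$ of $t_g$. Hence $|m^{(i)}-m_g|\le C2^{-i}A_n$, and by the conditioning this also holds for $i=-1$. Consequently

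$$|a_j|\le\frac{CD_j}{H},\qquad|e_g|\le\frac{CT}{H},\qquad\Big|e_g+\sum_{j=0}^Ja_j\Big|\le\frac CH. \tag{4.3}$$

For a fixed $i$, the design points used by two subsamples are translates of each other by at most $CT/n$. With $\gamma_0=\alpha^2/(2\alpha+1)$ this yields

$$|EU_{jl}-a_j|\le C(T/n)^\alpha/h\le n^{-\gamma_0}. \tag{4.4}$$

Since $T\le2\log n$, we have $1/n_j\le2A_n^22^{j/\alpha}$. Thus (4.1) gives, with $\kappa=1+1/(2\alpha)$ and $H$ large,

$$\|U_{jl}\|_r\le|EU_{jl}|+C2^{j/(2\alpha)}2^J/H\le2^{\kappa j}D_j. \tag{4.5}$$

We claim that the entire function $Q(z)=\exp(e_gz)\,EP_g(z)$ satisfies

$$|Q(z)-1|\le C/H\qquad(|z|\le2). \tag{4.6}$$

The variables $U_{jl}$ are independent, so $EP_g$ is obtained from $P_g$ by replacing each $U_{jl}$ by its expectation. Replace it by $a_j$ instead. The $j$th factor then becomes $\pi_{D_j}(a_jz)$, where $\pi_D$ is the Taylor polynomial of degree $D$ of the exponential function. For $|\zeta|\le\vartheta D$ and $\vartheta\le1/e$ we have

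$$|e^{-\zeta}\pi_D(\zeta)-1|\le e^{2|\zeta|}\frac{|\zeta|^{D+1}}{(D+1)!}\le(e^3\vartheta)^D.$$

By (4.3) we may take $\vartheta=C/H$. The $D_j$ are distinct positive integers, so these errors sum to $O(1/H)$. The last bound in (4.3) now proves (4.6) for the modified function.

It remains to control the modification. On the set where $|z|\le2$ and all $|U_{jl}|\le D_j$, each partial derivative of $P_g(z)$ with respect to a variable $U_{jl}$ is bounded by $e^{2T}$. By (4.3) and (4.4) the modification therefore changes $Q(z)$ by at most $Te^{4T}n^{-\gamma_0}$. This tends to zero if $c<\gamma_0/8$, and (4.6) follows.

Write $\mathbf K(u)=\int\mathbf k(t)e^{itu}dt$, where $\mathbf k$ is smooth with compact support in $(-1,1)$. Then

$$EW_g-\mathbf K(u_g)=\int\mathbf k(t)\{Q(it)-1\}e^{itu_g}dt.$$

By (4.6) and Cauchy's estimates, $Q(it)-1$ and its first $N$ derivatives are $O(1/H)$ on $[-1,1]$. Integrating by parts $N$ times gives the first part of (4.2).

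Integration by parts also gives $|\mathbf K^{(l)}(u)|\le C2^l(1+|u|)^{-N}$, with $C$ independent of $l$. We expand the product (2.7) and use independence and (4.5) to obtain

$$\|W_g\|_r\le C(1+|u_g+e_g|)^{-N}\prod_{j=0}^J\sum_{l=0}^{D_j}\frac{(2^{1+\kappa j}D_j)^l}{l!}\le C(1+T)^Nw_g\prod_{j=0}^J(e^22^{\kappa j})^{D_j}.$$

The logarithm of the last product is $2^J\sum_j2^{-j}(2+\kappa j\log2)\le Cc\log n$. The second part of (4.2) follows for small $c$. □

For the next lemma let $\Omega_\mu(t)=t^\beta$. When the class $\mathcal V$ is considered (with $\beta=1$), let instead $\Omega_\mu(t)=t+V(\mu+t)-V(\mu-t)$, where $V$ is continued by constants outside $[0,1]$. In both cases $\Omega_\mu$ is increasing and

$$\int_0^1\Omega_\mu(t)\,d\mu\le Ct^\beta. \tag{4.7}$$

**Lemma 4.2.** *Suppose that for each $\mu$ there are bounded numbers $b_1,\dots,b_p$ and a nonrandom invertible linear map $(Z_{gl})_l\mapsto(Z_{gl}^*)_l$, the same for all $g$, with the following properties. The variables $Z_{gl}^*$ and $\xi_g=S_g-V(\mu)-\sum_lb_lZ^*_{gl}$ have uniformly bounded moments of each order, and*

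$$|EZ_{gl}^*-(m_g-\mu)^l|\le Ch^\beta(1+|u_g|)^\beta,\qquad|E\xi_g|\le C\,\Omega_\mu\big((2+|u_g|)h\big). \tag{4.8}$$

*Then $E\int|\hat V_I-V|=O(\rho_n)$, if $H$ is sufficiently large and $c$ is sufficiently small.*

**Proof.** On $(t_{g-1},t_g]$ we have $|m(x)-m_g|\le Cn^{-\alpha}=o(h)$. By (2.2), every interval of length 1 therefore contains at most $Bnh$ of the numbers $u_g$. Put

$$\Gamma=\frac1{nh}\sum_g\mathbf K(u_g)(1,u_g,\dots,u_g^p).$$

For a unit vector $v$ let $\phi(u)=K(u)(\sum_lv_lu^l)^2\ge0$. Keeping only the terms with $|u_g|\le1$ and using (2.2) again, we obtain

$$v^T\Gamma v\ge\frac1{2qh}\int_{|m-\mu|\le h/2}\phi\Big(\frac{m(x)-\mu}{h}\Big)dx-o(1)\ge\frac1{2qB}\min_\pm\int_0^{1/2}\phi(\pm u)\,du-o(1).$$

The kernel $K$ has at most isolated zeros. Hence the smallest eigenvalue of $\Gamma$ is at least a constant $c_0>0$ which does not depend on $H$ or $c$.

Assume first that $(\alpha,\beta)\ne(1,1)$. The weights $W_g$ and $W_{g'}$ use disjoint sets of random observations if $|g-g'|\ge k$, where $k=O(\tau_n^{-2})$ in Case I and $k=O(\delta_n^{-2})$ in Case II. There is a $\gamma\in(0,1/2)$, depending only on $\alpha$ and $\beta$, such that

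$$\frac{\Lambda^2(h^{-2p}+k)}{nh}=O(n^{-2\gamma}),\qquad\frac{\Lambda^2}{nh}=O(h^{2\beta}). \tag{4.9}$$

In Case I this follows from $\beta>1$, $p<\beta$, $h\ge n^{-1/(2\beta+1)}$ and $k=O(n^{2/3})$. In Case II we have $h^{-2p}+k=O(h^{-2\beta})$, and $\alpha<1/(2\beta-1)$ allows us to choose $\gamma$ with $n\delta_n^{2\beta+1}\ge n^{4\gamma}$. We apply Lemma 4.1 with this $\gamma$, with $r=1/\gamma$, and with an $\eta$ chosen below.

Let $X_g$ be a function of group $g$ with $\|X_g-EX_g\|_r\le s$. We decompose

$$W_gX_g-EW_gEX_g=W_g(X_g-EX_g)+(W_g-EW_g)EX_g.$$

To the sum of the first terms we apply (4.1) conditionally on the weights. To the sum of the second terms we apply it within each residue class of $g$ modulo $k$. This gives

$$\Big\|\frac1{nh}\sum_g(W_gX_g-EW_gEX_g)\Big\|_r\le\frac{C\Lambda}{\sqrt{nh}}\Big\{s+\sqrt k\sum_{\ell\ge1}\ell^{-N}\max_{|u_g|<\ell}|EX_g|\Big\}. \tag{4.10}$$

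Let $\hat\Gamma=(nh)^{-1}\sum_gW_g(1,Z^*_{g1}/h,\dots,Z^*_{gp}/h^p)$. By (4.2) and (4.8) we have $|E\hat\Gamma-\Gamma|\le C\eta+O(h^{\beta-p})$, with $C$ independent of $H$ and $c$. We choose $\eta$ so that this is eventually less than $c_0/4$. By (4.9) and (4.10), $\|\hat\Gamma-E\hat\Gamma\|_r=O(n^{-\gamma})$. Markov's inequality shows that $|\hat\Gamma^{-1}|\le2/c_0$ outside an event of probability $O(1/n)$.

An invertible linear change of the regressors does not alter $\theta_0$ in (2.4). Therefore $\theta_0-V(\mu)$ is the first component of $\hat\Gamma^{-1}(nh)^{-1}\sum_gW_g\xi_g$. Using $|EW_g|\le Cw_g$ and (4.8)–(4.10) with $X_g=\xi_g$, we find

$$E|\tilde V(\mu)-V(\mu)|\le C\sum_{\ell\ge1}\ell^{-N}\Omega_\mu(3\ell h)+Ch^\beta. \tag{4.11}$$

Now let $\alpha=\beta=1$. Then $p=0$, $0<W_g\le1$ and $\theta_0-V(\mu)=\sum W_g\xi_g/\sum W_g$. The variables $\chi_g=(1+|e_g|)^4$ have bounded second moments, and $w_g/\chi_g\le W_g\le w_g\chi_g$. By Jensen's inequality,

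$$\Big(\sum W_g\Big)^{-1}\le\Big(\sum w_g\Big)^{-2}\sum w_g\chi_g .$$

Since $\sum w_g=nh\Gamma\ge c_0nh$, the left side has $L^2$ norm $O(1/(nh))$. Conditioning on the weights and applying the Cauchy–Schwarz inequality gives

$$E|\tilde V(\mu)-V(\mu)|\le\frac{C}{nh}\sum_gw_g|E\xi_g|+\frac{C}{\sqrt{nh}},$$

so (4.11) holds in this case too. The lemma follows by integrating (4.11), using (4.7) and the rearrangement inequality after (2.5). □

### 4.2 Proof of Theorem 3.1

**The upper bound.** We verify the assumptions of Lemma 4.2. Let $Y$ have mean $\mu+d$, and write $M_j=E\varepsilon^j$. For odd $L$, symmetry gives

$$E(Y-\mu)^L=\sum_{j\text{ odd}}\binom LjM_{L-j}\,d^j\,V(\mu+d)^{(L-j)/2}=\sum_{l=1}^pt_{Ll}\,d^l+O(|d|^\beta), \tag{4.12}$$

where the remainder is uniform for fixed $L$. There is no constant term.

Let $p\ge1$. Write the Taylor polynomial of $V$ at $\mu$ as $v(1+\lambda_1d+\dots+\lambda_pd^p)$. Then $v\in[1/B,B]$, $|\lambda_i|\le B^2$, and strict monotonicity gives $\lambda_1\ge B^{-2}$. For $1\le i\le p$, the coefficient of $d^i$ in $(1+\lambda_1d+\dots+\lambda_pd^p)^a$ is

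$$\omega_i(a)=\binom ai\lambda_1^i+O(a^{i-1}),$$

and $\omega_0(a)=1$. For all large $a$, the number $\omega_i(a)$ thus lies between two positive multiples of $a^i$, with constants depending only on $p$ and $B$. From (4.12),

$$t_{Ll}=\sum_{j\le l,\ j\text{ odd}}\binom LjM_{L-j}\,v^{(L-j)/2}\,\omega_{l-j}\Big(\frac{L-j}2\Big).$$

For large $L$ all terms in this sum are positive. Since $M_2=1$, Lyapunov's inequality gives $1\le M_{L-j}\le M_{L-1}$. We bound the sum below by its term with $j=1$, and above by using this inequality in each term. This shows

$$t_{Ll}=M_{L-1}\,v^{(L-1)/2}\,L^l\,\sigma_{Ll},\qquad 0<c_1\le\sigma_{Ll}\le C_1\qquad(L\ge L_0). \tag{4.13}$$

The constants $c_1,C_1,L_0$ depend only on $p$ and $B$. In particular they do not depend on the error distribution.

Take $L=\nu^i$ for $i=1,\dots,p$, where $\nu\ge L_0$. In the determinant of the matrix $(\nu^{il}\sigma_{\nu^i,l})_{i,l}$, a permutation $\pi$ contributes the power of $\nu$ with exponent $\sum_ii\pi(i)$. The exponent of the identity exceeds every other exponent by at least 1. The determinant is therefore at least

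$$\nu^{\sum_ii^2}\big(c_1^p-p!\,C_1^p/\nu\big),$$

which is at least $c_1^p/2$ if $\nu\ge2\,p!\,(C_1/c_1)^p$. We fix such an odd $\nu$. The row factors $M_{L-1}v^{(L-1)/2}$ are then bounded from above and below, uniformly over $\mathcal F_s$. Hence the matrix $(t_{\nu^i,l})_{i,l}$ has a uniformly bounded inverse.

Applying this inverse to $(Z_{gl})_l$ gives variables with $EZ^*_{gl}=d^l+O(|d|^\beta)$, where $d=m_g-\mu$. Moreover, for every $p\ge0$,

$$ES_g=V(\mu+d)+d^2=V(\mu)+\sum_{l=1}^pb_ld^l+O(|d|^\beta)$$

with bounded $b_l$. This proves (4.8). The moment conditions hold because the errors have a bounded exponential moment.

**The lower bound $n^{-\beta/(2\beta+1)}$.** In the rest of this proof the errors are normal. Take $m(x)=x$, $b=1/\lceil n^{1/(2\beta+1)}\rceil$ and

$$V_\omega(\mu)=2+\mu+c_2b^\beta\sum_{j=0}^{1/b-1}\omega_j\varphi(\mu/b-j),\qquad\omega_j=\pm1,$$

where $\varphi\neq0$ is smooth with compact support in $(0,1)$. These functions belong to $\mathcal V_\beta^+$ for small $c_2$. Changing one sign moves $V_\omega$ by a multiple of $b^{\beta+1}$ in $L^1$ and gives a Kullback–Leibler divergence of at most $Cc_2^2$. Assouad's lemma [see Tsybakov (2009), Theorem 2.12] yields a lower bound of order $b^\beta$.

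**The lower bound $\delta_n^\beta$.** We may assume $\alpha<1$, since otherwise the previous bound is larger. We use the following form of Le Cam's method. Suppose that two variance functions $V_+$ and $V_-$, each combined with a prior on $\mathcal M$ and an admissible error distribution, produce laws of the data whose total variation distance tends to zero. Then the minimax risk is at least $(\frac12-o(1))\int|V_+-V_-|$.

*The means.* Put $a=1/\lceil1/A_n\rceil$. Let $s$ be the largest odd integer not exceeding $a^{1-1/\alpha}$, and let $w=a/s$. Then $a^{1/\alpha}\le w\le3a^{1/\alpha}$. Divide each interval $[ja,(j+1)a]$ into $s$ pieces of length $w$. Let $u(x)$ run linearly from 0 to 1 on the first piece, back to 0 on the second, and so on. Define

$$m(x)=a\{j+G_t(u(x))\},\qquad G_t(u)=\frac{ue^t}{1-u+ue^t},$$

where $t\in[0,1]$ is chosen separately on each piece.

The map $G_t$ fixes 0 and 1, and $e^{-1}\le\partial_uG_t\le e$. Hence $m$ is continuous and its values have a density between $e^{-1}$ and $e$. Moreover $m$ has Lipschitz constant at most $ea/w\le ew^{\alpha-1}$, and $|m(x)-x|\le a\le w^\alpha$. We use the first bound for $|x-y|\le w$ and the second otherwise, and obtain $|m(x)-m(y)|\le3|x-y|^\alpha$. Thus $m\in\mathcal M$.

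*The variance functions.* For an integer $R\asymp\log n$, to be chosen below, put

$$\psi(u)=\{u(1-u)\}^{p+1}\cos\Big(\pi R\log\frac u{1-u}\Big),\qquad\psi(0)=\psi(1)=0.$$

For $\mu=a(j+u)$ with $0\le u\le1$ let

$$V_\pm(\mu)=2+\mu\pm c_2(a/R)^\beta\psi(u).$$

We have $|\psi^{(i)}(u)|\le CR^i\{u(1-u)\}^{p+1-i}$ for $i\le p+1$. The perturbation is therefore $p$ times continuously differentiable. For $i\le p+1$ its $i$th derivative is bounded by $Cc_2(a/R)^{\beta-i}$, where the points $ja$ are excluded if $i=p+1$. It follows that $V_\pm\in\mathcal V_\beta^+$ for small $c_2$. Since $|\cos|\ge\cos^2$, the Riemann–Lebesgue lemma shows that $\int|\psi|$ is bounded away from zero. Hence

$$\int|V_+-V_-|\asymp(a/R)^\beta\asymp\delta_n^\beta. \tag{4.14}$$

*The priors.* Independently on each piece take $t=l/R$. Here $l$ is binomial with parameters $R$ and $1/2$, conditioned to be even under $V_+$ and odd under $V_-$.

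The map $G_t$ adds $t$ to $\log\{u/(1-u)\}$. It therefore multiplies the cosine by $(-1)^l$ at every point of the piece, which cancels the sign in $V_\pm$. Under both hypotheses the observations on a piece are thus, given $t$, independent and normal with means and variances

$$z_i(t)=a\{j+G_t(u_i)\},\qquad v_i(t)=2+z_i(t)+c_2(a/R)^\beta\{G_t(u_i)(1-G_t(u_i))\}^{p+1}\zeta_i .$$

Here $u_i=u(x_i)$, and the numbers $\zeta_i\in[-1,1]$ depend neither on $t$ nor on the hypothesis. Let $f_t$ be the joint density defined by these formulas for arbitrary $t$. The difference of the two mixture densities on the piece is

$$2^{1-R}\sum_{l=0}^R(-1)^l\binom Rlf_{l/R}. \tag{4.15}$$

*The distance.* For complex $t$ with $|\operatorname{Im}t|\le1$ we have

$$|1-u+ue^t|\ge\cos(1/2)\,(1-u+u|e^t|).$$

So $G_t$ is analytic in $t$ there, with $|G_t|\le2$ and $|1-G_t|\le2$. Consequently $\operatorname{Re}v_i\ge1$, and $\operatorname{Im}z_i$ and $\operatorname{Im}v_i$ are $O(a)$. Completing the square gives, for complex $z$ and $v$ with $\operatorname{Re}v>0$,

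$$\int\Big|\frac1{\sqrt{2\pi v}}\exp\Big(-\frac{(y-z)^2}{2v}\Big)\Big|dy=\Big(\frac{|v|}{\operatorname{Re}v}\Big)^{1/2}\exp\Big(\frac{(\operatorname{Im}z)^2}{2\operatorname{Re}v}\Big).$$

For $(z_i,v_i)$ this is at most $\exp(Ca^2)$. A piece contains at most $nw+1$ design points, and $nwa^2\le3\log n$. Hence $\int|f_t|\le n^{C_2}$ on the strip, where $C_2$ does not depend on $R$.

Cauchy's formula now gives $\int|\partial_t^Rf_t|\le R!\,n^{C_2}$ for real $t$. The sum in (4.15) is a difference of order $R$ with step $1/R$. The $L^1$ norm of (4.15) is therefore at most

$$2^{1-R}R^{-R}R!\,n^{C_2}\le2^{1-R}n^{C_2}.$$

For $R=\lceil(C_2+2)\log_2n\rceil$ this is at most $2n^{-2}$. There are at most $n$ pieces, and they are independent under both mixtures. So the total variation distance tends to zero, and (4.14) completes the proof. □

### 4.3 Proof of Theorem 3.3

**The upper bounds.** Write $d_i=m(x_i)-\mu$ for the members of group $g$, and let $d=m_g-\mu$ be their average. The differences $d_i-d$ are $O(n^{-\alpha})$ and sum to zero. Hence the first order term vanishes when a symmetric polynomial in the $d_i$ is expanded at $(d,\dots,d)$. By independence,

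$$EZ_{gl}=d^l+O(n^{-2\alpha}),\qquad ES_g=\frac1q\sum_iV(\mu+d_i)+O(n^{-2\alpha}).$$

For $V\in\mathcal V_\beta$, the same expansion applied to the Taylor polynomial of $V$ gives

$$ES_g=V(\mu)+\sum_{l=1}^p\frac{V^{(l)}(\mu)}{l!}d^l+O\big((|d|+h)^\beta+n^{-2\alpha}\big).$$

For $V\in\mathcal V$, monotonicity gives $|ES_g-V(\mu)|\le\Omega_\mu(|d|+h)+O(n^{-2\alpha})$. Since $n^{-2\alpha}=O(h^\beta)$, condition (4.8) holds with $Z^*_{gl}=Z_{gl}$ for every $F\in\mathcal F$. Lemma 4.2 gives the upper bounds. For (3.4) we also use $n^{-2\alpha}=o(\delta_n)$.

**The lower bounds.** The lower bound $r_n$ was proved in Section 4.2 for the smallest classes, $\mathcal V_\beta^+$ and $\mathcal F_0$. With $\beta=1$ this completes (3.4). It remains to prove the lower bound $n^{-2\alpha}$ for $R_n(\mathcal V_\beta,\mathcal F_0)$ and $R_n(\mathcal V_\beta^+,\mathcal F)$. We may assume $\alpha<1/4$, since otherwise $n^{-2\alpha}\le r_n$.

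Put $a=1/\lceil n^\alpha\rceil$. Let $I_i$ be the interval $(ja,(j+1)a]$ containing $x_i$, and let $z_i$ be its midpoint. Any values with $|m(x_i)-z_i|\le a/4$ can be interpolated by a function in $\mathcal M$. To see this, put $m(0)=z_1$. On the three thirds of $[x_{i-1},x_i]$ let $m$ move linearly to the lower end of $I_i$, then to its upper end, and then to $m(x_i)$. Each move covers a distance between $a/4$ and $a$, so for large $n$ the density of the values lies in $[1/4,5]$. The Lipschitz constant is at most $3na$ and $|m(x)-x|\le2a$, which gives the Hölder constant 5.

For $R_n(\mathcal V_\beta,\mathcal F_0)$ we use the argument of Wang, Brown, Cai and Levine (2008). Choose an integer $L$ with $2L\alpha>1$. Let $X_1,\dots,X_n$ be i.i.d. with finite support and with the first $2L-1$ moments of the standard normal distribution, as provided by Gauss–Hermite quadrature. Let $\vartheta$ be a small multiple of $a$. We compare

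$$m(x_i)=z_i,\quad V\equiv1+\vartheta^2\qquad\text{with}\qquad m(x_i)=z_i+\vartheta X_i,\quad V\equiv1.$$

A Taylor expansion of the shifted normal density in $L^1$ shows that the two laws of $Y_i$ differ by $O(\vartheta^{2L})$ in total variation. The joint laws differ by $O(n\vartheta^{2L})=o(1)$. The risk is therefore at least of order $\vartheta^2\asymp n^{-2\alpha}$.

For $R_n(\mathcal V_\beta^+,\mathcal F)$ take $V(\mu)=(1+\mu)^2$ and normal errors. Let $\vartheta=a/8$ and $m(x_i)=z_i+\vartheta(1+z_i)X_i$, where the $X_i$ are independent random signs. Then

$$Y_i=z_i+(1+z_i)\{\vartheta X_i+(1+\vartheta X_i)\varepsilon_i\}.$$

The variables in braces are i.i.d. with mean 0 and variance $1+2\vartheta^2$. After standardization their distribution belongs to $\mathcal F$. The data therefore have exactly the law of model (2.1) with these standardized errors, with $m(x_i)=z_i$, and with variance function $(1+2\vartheta^2)V$. Both variance functions belong to $\mathcal V_\beta^+$, and their $L^1$ distance is of order $n^{-2\alpha}$. This completes the proof of Theorem 3.3. □
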